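\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\Dtwo}{\boldsymbol{\Delta}^1_2}
\newcommand{\Stwo}{\boldsymbol{\Sigma}^1_2}

\begin{document}

\begin{frontmatter}

\title{On mixtures of strictly dominated strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a finite game, a mixed strategy which gives positive probability to strictly dominated strategies is itself strictly dominated. We ask whether this remains true when the strategy sets are compact metric spaces and the payoffs are bounded but discontinuous. For Borel payoffs, the statement is equivalent to the Lebesgue measurability of all $\Dtwo$ sets, so it is independent of ZFC. For payoffs which are upper semicontinuous in each argument, it is provable with two players and independent with three. For Borel payoffs which are upper semicontinuous in own strategies, it is provable, and we derive it from a generalization of Pearce's lemma. In this last class, when any mixed strategy of the game may serve as a dominator, iterated elimination retains in each round the same pure strategies as elimination in the mixed extension. It reaches an analytic maximal reduction within $\omega_1$ rounds, and this bound is attained.
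\end{abstract}

\begin{keyword}
Strict dominance, mixed strategies, discontinuous games, maximal reduction, analytic sets, independence results.
\end{keyword}

\end{frontmatter}

\section{Introduction}

Dominance by mixed strategies has been tied to rationalizability since the work of Bernheim (1984) and Pearce (1984). In finite games, two elementary facts make it easy to use. The first is Pearce's lemma: a strategy is undominated exactly when it is a best reply to some belief. The second is that a mixed strategy which uses dominated pure strategies is itself dominated, because each of them can be replaced by a better one. We call the second fact the \emph{mixture property}. It is the reason why the same pure strategies survive in a game and in its mixed extension.

Iterated elimination in infinite games has a large literature. Dufwenberg and Stegeman (2002) singled out the compact games whose payoffs are upper semicontinuous in own strategies. Lipman (1994), Chen, Long and Luo (2007) and Apt (2007) studied transfinite elimination. Arieli (2010) proved that $\omega_1$ rounds suffice, and may be needed, to eliminate never-best replies in continuous games on Polish spaces.

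Our question comes from Patriche (2013), who compares the reductions of a game with the reductions of its mixed extension. She passes from the former to the latter in finite games, and also when one of the removed strategies is at least as good as all the other removed ones (her Theorems 9 and 10). In her Lemma 8 and Theorem 11, which concern payoffs that are upper semicontinuous in each argument, this passage appears as a hypothesis. It is an instance of the mixture property, and we ask whether it can ever fail. The difficulty is that uncountably many strategies may have to be replaced at once, while their replacements need not depend measurably on them.

The closest results known to us assume continuity. Zimper (2005) extended Pearce's lemma to compact continuous games. For the same games, Echenique and Friedenberg (2026) proved the mixture property by measurable selection, and used it to match pure and mixed elimination round by round. Zoble (2026) showed that in continuous two-player games on Polish spaces, an undominated strategy admits a belief under which no mixed strategy beats it almost surely. He deduced an epistemic characterization of iterated dominance, and showed that it can fail for upper semicontinuous payoffs on noncompact spaces. Zoble (2025, 2026) also related such characterizations to measurable uniformization, determinacy and the Continuum Hypothesis (CH).

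In this paper, we consider games with compact metric strategy sets and bounded payoffs. The status of the mixture property in the usual set theory ZFC turns out to be the following.

\begin{center}
\begin{tabular}{p{7cm}p{5.6cm}}
\hline
Payoffs & Mixture property\\
\hline
Borel, and upper semicontinuous in own strategies & provable (Theorem \ref{t:mix})\\
Borel & holds if and only if all $\Dtwo$ sets are measurable (Theorem \ref{t:borel})\\
upper semicontinuous in each argument, two players & provable (Theorem \ref{t:two})\\
upper semicontinuous in each argument, three players & independent (Theorem \ref{t:three})\\
\hline
\end{tabular}
\end{center}

The first line is obtained without selecting dominating strategies. It follows from a version of Pearce's lemma for discontinuous games (Theorem \ref{t:pearce}), which we prove by a Baire category argument in a space of beliefs. The same result lets us describe the maximal reduction of the games in this class (Theorem \ref{t:max}), and extend to them the round-by-round comparison of Echenique and Friedenberg and, for two players, the characterization of Zoble. Throughout, dominating strategies are drawn from the whole game, and independence statements assume that ZFC is consistent.

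Section 2 fixes the notation and lists the tools. Section 3 generalizes Pearce's lemma. Section 4 treats the classes in which set theory intervenes, and Section 5 treats maximal reductions. Section 6 concludes.

\section{Preliminaries}

\subsection{Games, parings and the mixture property}

For a Polish space $X$, let $\Delta(X)$ be the Polish space of Borel probability measures on $X$, with the weak topology. It is compact when $X$ is. For $A\subseteq X$, let $\Delta(A)$ consist of the measures \emph{concentrated on} $A$, that is, giving measure one to a Borel subset of $A$. We identify a point $x$ with the Dirac measure $\delta_x$, and write $\varphi_*\mu$ for the image of $\mu$ under a map $\varphi$. We abbreviate upper and lower semicontinuous to usc and lsc.

\begin{definition}
A \emph{game} is $G=(G_i,u_i)_{i\in I}$, where $I=\{1,\dots,n\}$, $n\ge2$, each $G_i$ is a nonempty compact metric space, and each $u_i:G_i\times G_{-i}\to\R$ is bounded and Borel in its first variable. Here $G_{-i}=\prod_{j\ne i}G_j$. The game is

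i) \emph{Borel} if each $u_i$ is jointly Borel;

ii) \emph{own-usc} (\emph{own-lsc}) if each $u_i(\cdot,t)$, $t\in G_{-i}$, is usc (lsc);

iii) \emph{separately usc} if each $u_i$ is usc in each of its $n$ arguments.
\end{definition}

A measure in an argument of a function denotes integration in that argument. For example, $u_i(\sigma,t)=\int u_i(x,t)\,d\sigma(x)$.

Following Dufwenberg and Stegeman (2002), a \emph{paring} $H$ of $G$ is a family of sets $H_i\subseteq G_i$. It is nonempty, Borel, analytic, and so on, if every $H_i$ is.

\begin{definition}
For $\sigma,m\in\Delta(G_i)$, write $\sigma\succ_H m$ if $u_i(\sigma,t)>u_i(m,t)$ for all $t\in H_{-i}$, and $\sigma\succeq_H m$ if the weak inequalities hold. We call $m$ \emph{$H$-dominated} if $\sigma\succ_H m$ for some $\sigma\in\Delta(G_i)$. The set of mixed strategies of player $i$ which are not $H$-dominated is denoted by $U_i(H)$.
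\end{definition}

If $H_{-i}$ is empty, the inequalities hold vacuously and $U_i(H)$ is empty. With this convention, $U_i(H)$ is increasing in $H$.

\begin{definition}
The game $G$ has the \emph{mixture property at $H$} if, for each $i$ and each Borel set $B\subseteq G_i$ of $H$-dominated pure strategies, every $m\in\Delta(G_i)$ with $m(B)>0$ is $H$-dominated. When no paring is mentioned, $H=G$.
\end{definition}

\begin{remark}\label{r:pat}
For a nonempty Borel paring $H$, Patriche (2013) writes $G\mapsto H$ if, for each $i$, all strategies in $G_i\setminus H_i$ are $H$-dominated. She writes $\Delta(G)\hookrightarrow\Delta(H)$ if all strategies in $\Delta(G_i)\setminus\Delta(H_i)$ are. The mixture property at $H$, applied to $B=G_i\setminus H_i$, shows that the first relation implies the second.
\end{remark}

\subsection{Analytic sets and measures}

A subset of a Polish space is \emph{analytic} if it is empty or a continuous image of $\N^\N$, and \emph{coanalytic} if its complement is analytic. Projections of coanalytic sets are called $\Stwo$. A set is $\Dtwo$ if it and its complement are both $\Stwo$. In (T1)--(T7) all spaces are Polish, and the numbers refer to Kechris (1995).

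\begin{itemize}
\item[(T1)] Borel sets are analytic. Analytic sets are preserved by countable unions and intersections and by Borel images and preimages. They are measurable for every finite Borel measure. If $A$ is analytic, so is $\Delta(A)$ (14.4, 21.10, 29.26).

\item[(T2)] If $A$ is analytic and $\varphi$ is continuous, every finite measure concentrated on $\varphi(A)$ is the image of a measure concentrated on $A$. This follows from the Jankov--von Neumann theorem (18.1).

\item[(T3)] A Borel subset of $Y\times X$ whose sections in $X$ are compact has a Borel projection on $Y$ (28.8).

\item[(T4)] Countably many Borel sets can be made clopen by passing to a finer Polish topology (13.1, 13.3).

\item[(T5)] If $\rhd$ is an analytic relation with no infinite chain $\gamma_0\rhd\gamma_1\rhd\cdots$, there are a countable ordinal $\alpha_0$ and a map $\rk$ into the ordinals below $\alpha_0$ such that $\gamma\rhd\gamma'$ implies $\rk(\gamma)>\rk(\gamma')$ (31.1).

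\item[(T6)] Every coanalytic subset of $X\times Y$ contains a coanalytic graph of a function with the same projection on $X$ (36.14).

\item[(T7)] Every nonatomic Borel probability measure is carried to Lebesgue measure on $[0,1]$ by a Borel isomorphism (17.41).

\item[(T8)] (Fan, 1953) Let $K$ and $L$ be nonempty convex sets, with $K$ compact Hausdorff. If $f:K\times L\to\R$ is affine in each variable and usc in the first, then $\sup_K\inf_L f=\inf_L\max_K f$.
\end{itemize}

We also use two standard facts about a bounded function $f(x,t)$. If $f$ is Borel (respectively, jointly usc), then so is $f(\sigma,\rho)$ as a function of the two measures. If $f$ is usc in $x$ and Borel in $t$, then $f(\cdot,\rho)$ is usc for every finite measure $\rho$, by Fatou's lemma. All measures are nonnegative.

\section{A Generalization of Pearce's Lemma}

In its usual form, Pearce's lemma fails even for jointly usc payoffs.

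\begin{example}
Let $G_1=\{o,a,b\}$ and $G_2=[0,1]$. Put $u_1(o,t)=0$, $u_1(b,t)=t^2$, $u_1(a,0)=1$, and $u_1(a,t)=-t$ for $t>0$. A mixture which beats $o$ at $t=0$ must use $a$, and then it loses to $o$ for small $t>0$. Hence $o$ is undominated. But $a$ is better than $o$ against $\delta_0$, and $b$ is better than $o$ against every other belief.
\end{example}

We replace best replies by a condition modelled on the admissibility criterion of Blyth (1951) and Stein (1955). Let $G$ be Borel and own-usc. The \emph{regret} of $m\in\Delta(G_i)$ against a finite Borel measure $\rho$ on $G_{-i}$ is
\[
r_i(m,\rho)=\max_{x\in G_i}u_i(x,\rho)-u_i(m,\rho)\ \ge 0 .
\]

\begin{definition}\label{d:cert}
A belief $\beta\in\Delta(G_{-i})$ \emph{certifies} $m\in\Delta(G_i)$ if there are $\pi\in\Delta(G_{-i})$, finite measures $\rho_k$ and integers $c_k$, $k\ge1$, such that
\[
\pi\le\rho_k\le c_k\beta\quad\text{for all }k,\qquad r_i(m,\rho_k)\to0 .
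\]
\end{definition}

The total mass of $\rho_k$ may tend to infinity.

\begin{lemma}\label{l:cert}
Let $G$ be Borel and own-usc.

i) If $\beta$ certifies $m$, then no $\sigma\in\Delta(G_i)$ satisfies $u_i(\sigma,t)>u_i(m,t)$ for $\beta$-almost every $t$.

ii) If $\beta$ certifies $m$, then $\beta$ certifies $m$-almost every $x\in G_i$.

iii) The set of pairs $(m,\beta)$ such that $\beta$ certifies $m$ is analytic.
\end{lemma}

\begin{proof}
i) For such a $\sigma$, the function $d=u_i(\sigma,\cdot)-u_i(m,\cdot)$ is positive almost everywhere for $\pi$ and for each $\rho_k$. Then $r_i(m,\rho_k)\ge\int d\,d\rho_k\ge\int d\,d\pi>0$ for all $k$, a contradiction.

ii) Pass to a subsequence with $\sum_k r_i(m,\rho_k)<\infty$. Regret is nonnegative and $r_i(m,\rho_k)=\int r_i(x,\rho_k)\,dm(x)$. Hence $\sum_k r_i(x,\rho_k)<\infty$ for $m$-almost every $x$, and $\beta$ certifies each such $x$.

iii) The finite measures on $G_{-i}$ form a Polish space, on which $\le$ is a closed relation. For real $q$, the set $\{(\rho,x):u_i(x,\rho)\ge q\}$ is Borel and has compact sections. By (T3), $\max_x u_i(x,\rho)$ is a Borel function of $\rho$, so $r_i$ is Borel. The tuples $(m,\beta,\pi,(\rho_k),(c_k))$ which satisfy Definition \ref{d:cert} therefore form a Borel set, and our set is its projection.
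\end{proof}

The next lemma needs no regularity of the payoffs. We use the following notation with it. Given $m\in\Delta(G_i)$ and a map $\varphi$ from a Polish space $P$ onto $H_{-i}$, put
\begin{equation}\label{e:not}
\begin{gathered}
v(x,p)=u_i(x,\varphi(p)),\qquad g(x,p)=v(x,p)-v(m,p),\\
W=\{\sigma\in\Delta(G_i):\sigma\succeq_H m\}.
\end{gathered}
\end{equation}
Thus $\sigma\in W$ if and only if $g(\sigma,\cdot)\ge0$ on $P$.

\begin{lemma}\label{l:kernel}
If $m\in U_i(H)$, there is a nonempty closed set $F\subseteq P$ such that, for every $\sigma\in W$, the set $\{p\in F:g(\sigma,p)=0\}$ is dense in $F$.
\end{lemma}

\begin{proof}
Fix a countable base of $P$. Let $\mathcal V$ consist of the basic sets $V$ for which some $\sigma_V\in W$ satisfies $g(\sigma_V,\cdot)>0$ on $V$. Put $F=P\setminus\bigcup\mathcal V$. Let $\sigma_0$ be a convex combination, with positive weights, of $m$ and all the $\sigma_V$. Then $\sigma_0\in W$ and $g(\sigma_0,\cdot)>0$ outside $F$. Since $\sigma_0$ does not dominate $m$, the set $F$ is nonempty.

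Suppose that $\sigma\in W$, that $V$ is basic, and that $g(\sigma,\cdot)>0$ on $V\cap F$. Then $\frac12(\sigma+\sigma_0)$ shows that $V\in\mathcal V$, so $V\cap F=\emptyset$. This proves the density.
\end{proof}

\begin{theorem}\label{t:pearce}
Let $G$ be Borel and own-usc, let $H$ be an analytic paring, and let $m\in\Delta(G_i)$. The following are equivalent.

a) The strategy $m$ is not $H$-dominated.

b) There is $\pi\in\Delta(H_{-i})$ such that $u_i(\sigma,\pi)=u_i(m,\pi)$ for every $\sigma\succeq_H m$.

c) Some $\beta\in\Delta(H_{-i})$ certifies $m$.

d) There is $\beta\in\Delta(H_{-i})$ such that no $\sigma\in\Delta(G_i)$ satisfies $u_i(\sigma,t)>u_i(m,t)$ for $\beta$-almost every $t$.
\end{theorem}

\begin{proof}
a) $\Rightarrow$ b). The set $H_{-i}$ is nonempty and analytic. Take a continuous map $\varphi$ from $P=\N^\N$ onto it, and use the notation \eqref{e:not}. The set $W$ is convex and contains $m$. It is compact because $G$ is own-usc.

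We first make $g$ jointly usc. Fix a countable family of closed subsets $K$ of $G_i$ which contains a neighbourhood base at every point. For $K$ in this family and rational $q$, the set
\[
A_{K,q}=\{p\in P: v(x,p)\ge q\text{ for some }x\in K\}
\]
is Borel, by (T3). By (T4), we may refine the topology of $P$ so that all these sets are clopen and the Borel function $v(m,\cdot)$ is continuous. If $v(x,p)<q$, then $v(\cdot,p)<q$ on some neighbourhood $K$ of $x$ in the family. Hence $v<q$ on the neighbourhood $K\times(P\setminus A_{K,q})$ of $(x,p)$. So $v$ and $g$ are jointly usc.

Apply Lemma \ref{l:kernel} in the new topology to obtain $F$, and define
\[
h(\tau)=\max_{\sigma\in W}g(\sigma,\tau),\qquad \tau\in\Delta(F).
\]
This function is nonnegative and convex. It is usc, because $g(\sigma,\tau)$ is jointly usc and $W$ is compact. Thus $O_k=\{\tau:h(\tau)<1/k\}$ is open and convex for each $k\ge1$.

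We claim that $O_k$ is dense. Let $V$ be a nonempty relatively open subset of $F$, and let $L$ be the set of finitely supported probability measures on $V$. By (T8) and Lemma \ref{l:kernel},
\[
\inf_{\tau\in L}h(\tau)=\sup_{\sigma\in W}\ \inf_{p\in V}g(\sigma,p)=0 .
\]
So $O_k$ contains a measure concentrated on $V$. Letting $V$ shrink to a point, we see that the closure of $O_k$ contains every Dirac measure on $F$. This closure is convex, and finitely supported measures are dense in $\Delta(F)$. The claim follows.

Since $\Delta(F)$ is a nonempty Polish space, Baire's theorem gives $\tau\in\bigcap_kO_k$. Then $h(\tau)=0$, and $\pi=\varphi_*\tau$ satisfies b).

b) $\Rightarrow$ c). This step follows Stein's minimax argument. Let $L$ be the convex cone of finitely supported measures on $H_{-i}$, and define
\[
f(\sigma,\lambda)=u_i(\sigma,\pi+\lambda)-u_i(m,\pi+\lambda),\qquad \sigma\in\Delta(G_i),\ \lambda\in L .
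\]
If $\sigma\succeq_H m$, then $\inf_\lambda f(\sigma,\lambda)=0$ by b). Otherwise the infimum is $-\infty$. By (T8), $\inf_\lambda r_i(m,\pi+\lambda)=0$. Choose $\rho_k=\pi+\lambda_k$ with $r_i(m,\rho_k)\to0$. The belief $\beta=\sum_{k\ge1}2^{-k}\rho_k/\rho_k(G_{-i})$ lies in $\Delta(H_{-i})$ and certifies $m$.

The implication c) $\Rightarrow$ d) is Lemma \ref{l:cert} i), and d) $\Rightarrow$ a) is immediate. These last two implications hold for every paring $H$.
\end{proof}

\begin{remark}
Suppose that $u_i$ is continuous and $H$ is compact. In c), any limit point of the measures $\rho_k/\rho_k(G_{-i})$ is then a belief on $H_{-i}$ against which $m$ has zero regret. So Theorem \ref{t:pearce} contains Pearce's lemma for compact continuous games. For pure strategies, the condition on $\beta$ in d) is the relation which Zoble (2026) calls belief undominated.
\end{remark}

In Zoble's continuous setting, countably supported beliefs suffice. Here they do not.

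\begin{example}
Let $G_1$ be $[0,1]$ together with an isolated point $o$, and let $G_2=[0,1]$. Put $u_1(x,t)=1$ if $x=t$, and $u_1(x,t)=0$ otherwise. No probability measure has an atom at every point, so $o$ is undominated. But if $\beta$ is concentrated on a countable set, then the mixed strategy $\sigma=\beta$ beats $o$ $\beta$-almost surely.
\end{example}

We can now answer our question for this class of games.

\begin{theorem}\label{t:mix}
Let $G$ be Borel and own-usc, and let $H$ be an analytic paring. Then $U_i(H)$ is analytic, and each $m\in U_i(H)$ is concentrated on the analytic set $\{x\in G_i:\delta_x\in U_i(H)\}$. In particular, $G$ has the mixture property at $H$.
\end{theorem}

\begin{proof}
By Theorem \ref{t:pearce}, $m\in U_i(H)$ if and only if some $\beta\in\Delta(H_{-i})$ certifies $m$. This condition is analytic, by Lemma \ref{l:cert} iii) and (T1). By Lemma \ref{l:cert} ii), the same $\beta$ certifies $m$-almost every $x$, and none of these $x$ is $H$-dominated.
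\end{proof}

Together with Remark \ref{r:pat}, this gives the following.

\begin{corollary}
If $G$ is Borel and own-usc and $H$ is a nonempty Borel paring, then $G\mapsto H$ implies $\Delta(G)\hookrightarrow\Delta(H)$.
\end{corollary}

\section{The Borel Case and the Separately Semicontinuous Case}

We now drop, in turn, the semicontinuity and the joint measurability assumed in Theorem \ref{t:mix}. We start by recording what the replacement argument for finite games requires.

\begin{lemma}\label{l:glue}
Let $m\in\Delta(G_i)$ and let $B\subseteq G_i$ be Borel with $m(B)>0$. Let $f:G_i\to\Delta(G_i)$ satisfy $f(x)\succ_H x$ for $x\in B$ and $f(x)=\delta_x$ for $x\notin B$. If $f$ is measurable for some countably additive extension $\tilde m$ of $m$, then $m$ is $H$-dominated.
\end{lemma}

\begin{proof}
Define $\sigma(A)=\int f(x)(A)\,d\tilde m(x)$ for Borel $A\subseteq G_i$. For $t\in H_{-i}$,
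\[
u_i(\sigma,t)-u_i(m,t)=\int_B\big(u_i(f(x),t)-u_i(x,t)\big)\,d\tilde m(x)>0 .\qedhere
\]
\end{proof}

Our two counterexamples share a construction. Given nonempty compact metric spaces $B$ and $Z$, the strategy set of player 1 will be the disjoint union
\[
X=B\sqcup(B\times Z).
\]
The strategies $(x,z)$ are the candidates for dominating $x\in B$. Define $\pr:X\to B$ by $\pr(x)=\pr(x,z)=x$. Fix continuous functions $f_j:B\to[0,1]$, $j\ge1$, such that every tail of the sequence is uniformly dense among all such functions. For $\sigma\in\Delta(X)$ and $m\in\Delta(B)$,
\begin{equation}\label{e:marg}
\int f_j\circ\pr\,d\sigma+\frac1j\ \ge\int f_j\,dm\ \text{ for all }j
\quad\Longrightarrow\quad \pr_*\sigma=m .
\end{equation}
Indeed, the hypothesis gives $\int f\,d(\pr_*\sigma)\ge\int f\,dm$ for every continuous $f:B\to[0,1]$, and we may replace $f$ by $1-f$.

\subsection{Borel games}

\begin{theorem}\label{t:borel}
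The following are equivalent.

a) Every $\Dtwo$ set of reals is Lebesgue measurable.

b) Every Borel game has the mixture property at every analytic paring.

c) Every two-player Borel own-lsc game has the mixture property.
\end{theorem}

\begin{proof}
a) $\Rightarrow$ b). By (T7), applied to the nonatomic part of a measure, a) implies that every $\Dtwo$ subset of $G_i$ is measurable for the completion of every $m\in\Delta(G_i)$. Let $B$ be a Borel set of $H$-dominated strategies with $m(B)>0$. Since $H_{-i}$ is analytic, the set
\[
\{(x,\sigma)\in B\times\Delta(G_i):\sigma\succ_H x\}
\]
is coanalytic, and its projection is $B$. By (T6), it contains the coanalytic graph of a function $f:B\to\Delta(G_i)$. For Borel $A\subseteq\Delta(G_i)$, both $f^{-1}(A)$ and $B\setminus f^{-1}(A)$ are $\Stwo$. Hence $f^{-1}(A)$ is $\Dtwo$, and so it is $m$-measurable. Put $f(x)=\delta_x$ outside $B$ and apply Lemma \ref{l:glue}.

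The implication b) $\Rightarrow$ c) is trivial.

c) $\Rightarrow$ a). Suppose that $D\subseteq\R$ is $\Dtwo$ and not measurable. Choose a compact set $B$ of positive measure inside the difference between a measurable hull and a measurable kernel of $D$. Both $B\cap D$ and $B\setminus D$ then have inner measure zero. Let $m$ be normalized Lebesgue measure on $B$.

Let $Z=Z_0\sqcup Z_1$ consist of two copies of the Cantor space. There are coanalytic sets $C_0\subseteq B\times Z_0$ and $C_1\subseteq B\times Z_1$ whose projections are $B\cap D$ and $B\setminus D$, respectively. Put $C=C_0\cup C_1$ and $A=(B\times Z)\setminus C$. The set $A$ is nonempty and analytic, so $A=\psi(\N^\N)$ for a continuous $\psi$. For $a\in\N^\N$, let
\[
K_a=\psi\big(\{b\in\N^\N:b(k)\le a(k)\text{ for all }k\}\big).
\]
This is a compact subset of $A$. The set $\{(y,a):y\in K_a\}$ is closed: if $b_l\le a_l$ and $a_l\to a$, then a subsequence of $(b_l)$ converges to some $b\le a$. By (T2) and the tightness of finite measures on $\N^\N$,
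\begin{equation}\label{e:cap}
\sigma(A)=\sup_a\sigma(K_a)\qquad\text{for every }\sigma\in\Delta(X).
\end{equation}

Let $G_1=X$. Player 2 chooses either an integer $j\ge1$ or a pair $(j,a)$ with $j\ge1$ and $a\in\N^\N$. These choices form an uncountable Polish space, which we identify with $G_2=[0,1]$ by a Borel isomorphism. Put $u_2=0$ and
\begin{align*}
u_1(y,j)&=f_j(\pr(y))+\tfrac1j\one_{B\times Z}(y),\\
u_1(y,(j,a))&=-\one_{K_a}(y)+\tfrac1j\one_{B\times Z}(y).
\end{align*}
This game is Borel and own-lsc. For each $x\in B$ there is $z$ with $(x,z)\in C$. The strategy $(x,z)$ earns exactly $1/j$ more than $x$, both against $j$ and against $(j,a)$. So every point of $B$ is dominated.

Now let $\sigma\succeq_G m$. The strategies $j$ and \eqref{e:marg} give $\pr_*\sigma=m$. A compact subset of $C_0$ projects onto a compact subset of $B\cap D$, which is $m$-null. Since $C_0$ is $\sigma$-measurable, it follows that $\sigma(C_0)=0$. In the same way $\sigma(C_1)=0$. The strategies $(j,a)$ give $\sigma(K_a)\le1/j$ for all $j$ and $a$, so $\sigma(A)=0$ by \eqref{e:cap}. Hence $\sigma(B\times Z)=0$, and $\sigma=m$. Thus $m$ is not dominated, and c) fails.
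\end{proof}

Statement a) is false in G\"odel's constructible universe (see Jech, 2003, Chapter 25). It is true under Martin's Axiom together with the negation of CH (Martin and Solovay, 1970). We obtain the following corollary.

\begin{corollary}
The assertion that every Borel game has the mixture property is independent of ZFC.
\end{corollary}

\begin{remark}
In the game constructed above, every point of the support of $m$ is strictly dominated by a pure strategy, and yet $m$ is not even weakly dominated. The compact paring $H=(B\times Z,G_2)$ satisfies $G\mapsto H$ but not $\Delta(G)\hookrightarrow\Delta(H)$. So Patriche's implication, for Borel games and nonempty Borel parings, is also equivalent to a).
\end{remark}

\subsection{Separately upper semicontinuous games}

This is the class considered in Theorem 11 of Patriche (2013). Its payoffs need not be jointly Borel, so Theorem \ref{t:mix} does not apply. With two players, Lemma \ref{l:kernel} is still enough.

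\begin{theorem}\label{t:two}
Every two-player separately usc game has the mixture property at every analytic paring.
\end{theorem}

\begin{proof}
Suppose that $m\in U_i(H)$ and $m(B)>0$, where $B$ is a Borel set of $H$-dominated strategies. Take a continuous map $\varphi$ from $P=\N^\N$ onto $H_{-i}$, use the notation \eqref{e:not}, and let $F$ be given by Lemma \ref{l:kernel}. As there is only one opponent, $v(x,\cdot)$ is usc on $P$ for every $x$. By Fatou's lemma, so is $v(\sigma,\cdot)$ for every $\sigma$.

For $x\in B$, choose $\sigma_x\succ_H x$. The Polish space $F$ is covered by the countably many $F_\sigma$ sets
\[
\{p\in F: v(x,p)<q\ \text{ and }\ v(\sigma_x,p)\ge q+1/k\},\qquad q\in\mathbb Q,\ k\ge1 .
\]
By Baire's theorem, one of them has nonempty interior in $F$. Hence there are $k$ and a nonempty member $V$ of a fixed countable base of $F$ such that
\begin{equation}\label{e:gain}
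v(\sigma_x,p)\ge v(x,p)+\tfrac1k\one_V(p)\qquad\text{for all }p\in P .
\end{equation}
There are countably many pairs $(k,V)$. We can therefore fix one for which the set $D$ of those $x\in B$ that satisfy \eqref{e:gain} has $m$-outer measure $c>0$.

Let $S\subseteq P$ be finite, and put
\[
Q=\{w\in\R^S:\text{some }\sigma\in\Delta(G_i)\text{ has }v(\sigma,p)\ge w_p\text{ for all }p\in S\}.
\]
This set is convex. It is closed, since $\Delta(G_i)$ is compact and each $v(\cdot,p)$ is usc. Write $w(x)=(v(x,p))_{p\in S}$ and $e=(\frac1k\one_V(p))_{p\in S}$. The set $E=\{x\in G_i:w(x)+e\in Q\}$ is Borel and contains $D$, so $m(E)\ge c$. The bounded Borel map $x\mapsto w(x)+\one_E(x)e$ takes its values in $Q$. Hence its integral $\int w\,dm+m(E)e$ belongs to $Q$.

As $S$ was arbitrary, the closed sets
\[
\{\sigma\in\Delta(G_i): g(\sigma,p)\ge\tfrac ck\one_V(p)\},\qquad p\in P,
\]
have the finite intersection property. A common element $\sigma$ belongs to $W$ and satisfies $g(\sigma,\cdot)>0$ on $V$. This contradicts Lemma \ref{l:kernel}.
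\end{proof}

For three players the answer changes. Carlson (1984) proved that the following statement is consistent with ZFC.

\begin{itemize}
\item[(E)] For every countable family of subsets of $[0,1]$, Lebesgue measure has a countably additive extension which measures all of them.
\end{itemize}

\begin{theorem}\label{t:three}
a) Under (E), every game has the mixture property at every paring.

b) Under CH, the mixture property fails in some three-player separately usc game, and in some two-player own-usc game.

Hence, for each of these two classes, the assertion that all its games have the mixture property is independent of ZFC.
\end{theorem}

\begin{proof}
a) Given $m$ and a Borel set $B$ of $H$-dominated strategies with $m(B)>0$, choose any $f$ with $f(x)\succ_H x$ on $B$ and $f(x)=\delta_x$ elsewhere. The atomic part of $m$ extends to all subsets of $G_i$. By (E) and (T7), the nonatomic part extends to the preimages under $f$ of a countable base of $\Delta(G_i)$. Lemma \ref{l:glue} applies.

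b) Let $B=Z=\{0,1\}^\N$, and let $m$ be the coin-tossing measure on $B$. By enumerating the finite binary strings, we also regard each $\ell\in B$ as a rule which assigns a digit $\ell(s)$ to every finite string $s$. Partition $\N$ into infinite sets $J_1,J_2,\dots$. Say that $z\in Z$ \emph{follows $\ell$ on $J_k$} if
\[
z(l)=\ell\big(z(0),\dots,z(l-1)\big)\qquad\text{for all }l\in J_k .
\]
This is a closed condition on $(z,\ell)$, and it has two properties.

(P1) For any rules $\ell_1,\ell_2,\dots$, some $z$ follows $\ell_k$ on $J_k$ for every $k$. Indeed, these requirements define the digits of $z$ recursively. This is the interleaving device which Schmidt (1966) used for intersections of winning sets.

(P2) For each finite Borel measure $\nu$ on $Z$, there is $\ell$ such that, for every $k$, the points which follow $\ell$ on $J_k$ form a $\nu$-null set. Indeed, let $\ell(s)$ select a half of the cylinder of $s$ which has at most half of its $\nu$-measure. Each successive constraint $l\in J_k$ then at least halves the measure of the points that remain.

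Let $T$ be the compact metrizable space of triples $(j,\ell,a)$, where $j\in\{1,2,\dots,\infty\}$, $\ell\in B$, and $a=(a_k)_{k\ge1}$ is a sequence in $B$. For $x\in B$ and $z\in Z$, put $b(x,\ell,a)=0$ and
\[
b((x,z),\ell,a)=\sum_{k\ge1}2^{-k}\,\one\big[x=a_k\ \text{ or }\ z\text{ follows }\ell\text{ on }J_k\big].
\]
The function $b$ is jointly usc, with values in $[0,1]$. Define $u:X\times T\to[0,2]$ by
\[
u(y,(j,\ell,a))=\frac1j\Big(f_j(\pr(y))+\frac1j\,b(y,\ell,a)\Big)\quad\text{for }j<\infty,
\]
and $u=0$ for $j=\infty$. This function is jointly usc as well.

By CH, there is a well-ordering $\unlhd$ of $B$ in which each point has countably many predecessors. Let
\[
T_0=\big\{(j,\ell,a)\in T: j<\infty,\ \{a_k:k\ge1\}=\{x:x\unlhd\ell\}\big\}.
\]

\emph{Every $x\in B$ is dominated against $T_0$.} List the rules $\ell\unlhd x$ as $\ell_1,\ell_2,\dots$, with repetitions allowed, and take $z$ from (P1). Let $(j,\ell,a)\in T_0$. If $x\unlhd\ell$, then $x=a_k$ for some $k$. Otherwise $\ell=\ell_k$ for some $k$. In both cases $b((x,z),\ell,a)>0$, so $(x,z)$ earns more than $x$.

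\emph{The strategy $m$ is not dominated against $T_0$.} Suppose that $u(\sigma,t)>u(m,t)$ for all $t\in T_0$. By \eqref{e:marg}, $\pr_*\sigma=m$. Apply (P2) to the $Z$-marginal of the restriction of $\sigma$ to $B\times Z$, obtaining $\ell$. Choose $a$ with $t=(1,\ell,a)\in T_0$. Since $m$ is nonatomic, each set $\pr^{-1}(a_k)$ is $\sigma$-null. Thus $b(\cdot,\ell,a)=0$ $\sigma$-almost everywhere, and $u(\sigma,t)=u(m,t)$, a contradiction.

Finally, let $G_1=X$, $G_2=G_3=T$, $u_2=u_3=0$, and
\[
u_1(y,t,t')=\begin{cases}1+u(y,t)&\text{if }t=t'\in T_0,\\ \one_{B\times Z}(y)&\text{otherwise.}\end{cases}
\]
This payoff is usc in $y$. As a function of $t$ alone, or of $t'$ alone, it is constant except at one point at most, where its value is no smaller. So the game is separately usc. Each $x\in B$ is dominated by the strategy $(x,z)$ found above, and $m$ is not dominated. Merging players 2 and 3 gives the two-player own-usc example.
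\end{proof}

\begin{remark}
The jointly usc payoff $u$ violates the mixture property at the paring $(X,T_0)$. In the constructible universe, $\unlhd$ can be taken to be the canonical well-ordering, for which the relation ``$a$ lists the predecessors of $\ell$'' is $\Stwo$ (Jech, 2003, Chapter 25). Then $T_0$ is the projection of a coanalytic subset of $T\times\{0,1\}^\N$. Giving player 2 this extra coordinate, which the payoffs ignore, we obtain a failure at a coanalytic paring. So ZFC does not prove Theorem \ref{t:mix} or Theorem \ref{t:two} for coanalytic parings.
\end{remark}

\section{The Maximal Reduction}

We use the transfinite procedure of Chen, Long and Luo (2007), with mixed dominators and with all dominated strategies removed in each round.

\begin{definition}
Let $G$ be a Borel game. In both procedures below, intersections are taken at limit ordinals.

i) Put $H^0=G$ and $H_i^{\alpha+1}=\{x\in H_i^\alpha:\delta_x\in U_i(H^\alpha)\}$. The eventual value $M$ of this decreasing sequence is the \emph{maximal reduction} of $G$.

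ii) Put $\Sigma_i^0=\Delta(G_i)$. Let $\Sigma_i^{\alpha+1}$ consist of those $m\in\Sigma_i^\alpha$ for which no $\sigma\in\Delta(G_i)$ is strictly better against every profile in $\prod_{j\ne i}\Sigma_j^\alpha$.
\end{definition}

The second procedure is elimination in the mixed extension. We do not require $M$ to be nonempty. The next theorem is a counterpart of Proposition 1* of Echenique and Friedenberg (2026), and of the bound which Arieli (2010) found for best replies. Both of those results concern continuous games.

\begin{theorem}\label{t:max}
Let $G$ be Borel and own-usc. For every player $i$ and every ordinal $\alpha$:

a) $H_i^\alpha$ and $\Sigma_i^\alpha$ are analytic;

b) $H_i^\alpha=\{x:\delta_x\in\Sigma_i^\alpha\}$, $\ \Sigma_i^\alpha\subseteq\Delta(H_i^\alpha)$, and $\Sigma_i^{\alpha+1}=U_i(H^\alpha)$;

c) $H_i^\alpha=M_i$ and $\Sigma_i^\alpha=\Sigma_i^{\omega_1}$ if $\alpha\ge\omega_1$.
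\end{theorem}

\begin{proof}
Put $A_i^0=\Delta(G_i)$ and $A_i^\alpha=\bigcap_{\xi<\alpha}U_i(H^\xi)$ for $\alpha>0$. Then $H_i^\alpha=\{x:\delta_x\in A_i^\alpha\}$ and $A_i^{\alpha+1}=U_i(H^\alpha)$. We prove the assertions for $A^\alpha$ in place of $\Sigma^\alpha$, and identify the two sequences at the end. For countable $\alpha$, induction with Theorem \ref{t:mix} shows that $A_i^\alpha$ and $H_i^\alpha$ are analytic and that $A_i^\alpha\subseteq\Delta(H_i^\alpha)$. The main task is to handle the stage $\omega_1$.

Let $Y$ be the disjoint union of the sets $G_i$, and regard parings as subsets of $Y$. For $\beta\in\Delta(G_{-i})$, let $\bar\beta\in\Delta(Y)$ be the average of the $n-1$ marginals of $\beta$. Then $\beta\in\Delta(H_{-i})$ if and only if $\bar\beta\in\Delta(H)$. By Lemma \ref{l:cert} iii), the sets
\begin{align*}
R_i&=\{(m,\bar\beta):m\in\Delta(G_i),\ \beta\text{ certifies }m\},\\
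R&=\textstyle\bigcup_i\{(y,\eta)\in G_i\times\Delta(Y):(\delta_y,\eta)\in R_i\}
\end{align*}
are analytic. By Theorem \ref{t:pearce}, for analytic $H$,
\begin{equation}\label{e:R}
m\in U_i(H)\iff (m,\eta)\in R_i\text{ for some }\eta\in\Delta(H).
\end{equation}
The implication from right to left holds for all $H$.

For $\gamma,\gamma'\in\Delta(Y)$, write $\gamma\rhd\gamma'$ if there is $\theta\in\Delta(R)$ whose first marginal is $\gamma$ and which satisfies $\gamma'=\int\eta\,d\theta(y,\eta)$. By (T1), this relation is analytic. So is the set $\Gamma$ of measures which begin an infinite $\rhd$-chain.

\emph{Step 1. If $\gamma_0\in\Gamma$, then $\gamma_0\in\Delta(H^\alpha)$ for every ordinal $\alpha$.}

Take a chain $\gamma_0\rhd\gamma_1\rhd\cdots$ with witnesses $\theta_0,\theta_1,\dots$. Let $\kappa_k(y)$ be a Borel version of the conditional distribution of $\eta$ given $y$ under $\theta_k$. Choose Borel sets $B_k^0\subseteq R$ with $\theta_k(B_k^0)=1$. By recursion on $l$, for all $k$ at once, define the Borel sets
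\begin{align*}
Y_k^l&=\big\{y:\kappa_k(y)(\{\eta:(y,\eta)\in B_k^l\})=1\big\},\\
B_k^{l+1}&=\big\{(y,\eta)\in B_k^l:\eta(Y_{k+1}^l)=1\big\}.
\end{align*}
If $\theta_k(B_k^l)=1$ for all $k$, then $\gamma_k(Y_k^l)=1$ for all $k$. Since $\gamma_{k+1}$ is the mean of $\eta$ under $\theta_k$, this gives $\theta_k(B_k^{l+1})=1$. So these equalities hold for all $k$ and $l$.

The Borel set $S=\bigcup_k\bigcap_lY_k^l$ therefore has $\gamma_0(S)=1$. If $y\in\bigcap_lY_k^l$, then $\kappa_k(y)$-almost every $\eta$ satisfies $(y,\eta)\in\bigcap_lB_k^l$. For such an $\eta$ we have $(y,\eta)\in R$ and $\eta(S)=1$. By \eqref{e:R}, read from right to left, $S\subseteq H^\alpha$ implies $S\subseteq H^{\alpha+1}$. Hence $S\subseteq H^\alpha$ for all $\alpha$.

\emph{Step 2. If $m\in A_i^{\omega_1}$, then $(m,\gamma)\in R_i$ for some $\gamma\in\Gamma$.}

Suppose not. Let $N$ consist of the measures $\gamma$ with $(m,\gamma)\in R_i$ and of all measures reached from them by finite $\rhd$-chains. This set is analytic and contains no infinite chain. Take $\rk$ and $\alpha_0<\omega_1$ from (T5), applied to the restriction of $\rhd$ to $N$. We claim that, for countable $\alpha$,
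\[
\gamma\in N\cap\Delta(H^\alpha)\quad\Longrightarrow\quad\rk(\gamma)\ge\alpha .
\]
We argue by induction, and only the successor step needs proof. Let $\gamma\in N\cap\Delta(H^{\alpha+1})$. By \eqref{e:R}, the projection of the analytic set $R\cap(Y\times\Delta(H^\alpha))$ on $Y$ contains $H^{\alpha+1}$. By (T2), this analytic set carries a measure $\theta$ with first marginal $\gamma$. The mean $\gamma'=\int\eta\,d\theta$ vanishes on every Borel set disjoint from $H^\alpha$. As $H^\alpha$ is analytic, $\gamma'\in\Delta(H^\alpha)$. Moreover $\gamma\rhd\gamma'$, so $\gamma'\in N$ and $\rk(\gamma)>\rk(\gamma')\ge\alpha$. This proves the claim.

Since $m\in U_i(H^{\alpha_0})$, \eqref{e:R} provides $\gamma\in N\cap\Delta(H^{\alpha_0})$. Then $\rk(\gamma)\ge\alpha_0$, a contradiction.

\emph{Step 3. Conclusion.}

Steps 1 and 2 give, for every $\alpha$,
\[
A_i^{\omega_1}\subseteq\{m:(m,\gamma)\in R_i\text{ for some }\gamma\in\Gamma\}\subseteq A_i^\alpha .
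\]
So $A_i^\alpha$ equals the analytic set in the middle for all $\alpha\ge\omega_1$. It follows that $H^{\omega_1}=M$ and that $M$ is analytic. By Theorem \ref{t:mix}, $A_i^{\omega_1}=U_i(M)\subseteq\Delta(M_i)$.

It remains to show that $\Sigma^\alpha=A^\alpha$. This is clear at $0$ and passes to limit ordinals. Assume it for $\alpha$. Each $\Sigma_j^\alpha$ then contains the points of $H_j^\alpha$ and is contained in $\Delta(H_j^\alpha)$. Hence $\sigma$ is strictly better than $m$ against every profile in $\prod_{j\ne i}\Sigma_j^\alpha$ if and only if $\sigma\succ_{H^\alpha}m$. Therefore $\Sigma_i^{\alpha+1}=A_i^\alpha\cap U_i(H^\alpha)=A_i^{\alpha+1}$.
\end{proof}

Part b) immediately gives a transfinite form of Theorem 1 of Echenique and Friedenberg (2026).

\begin{corollary}
Let $G$ be Borel and own-usc. If the sequence $(H^\xi)$ first becomes constant at $\alpha$, then $(\Sigma^\xi)$ first becomes constant at $\alpha$ or at $\alpha+1$.
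\end{corollary}

For the next corollary we recall the setting of Zoble (2026). Let there be two players, and let $E=(E_1,E_2)$ with $E_i\subseteq G_i\times\Delta(G_{-i})$. He denotes by $J(E)$ the largest paring $H$ in which every $x\in H_i$ is $E_i$-related to a belief in $\Delta(H_{-i})$. He denotes by $CB(E)$ the paring of strategies consistent with $E$ and common belief in $E$ in the universal type structure. Both are increasing in $E$. His Theorem 9 states that $CB(E)=J(E)$ when $E$ is analytic.

Let $BU$ be the relation between a pure strategy and a belief described in Theorem \ref{t:pearce} d). Zoble's Lemma 16 gives $CB(BU)\subseteq J(BU)\subseteq M$. He proves that both inclusions are equalities for continuous games. For Borel games he obtains the first equality under a determinacy hypothesis. In our class, both hold in ZFC.

\begin{corollary}
In every two-player Borel own-usc game, $CB(BU)=J(BU)=M$.
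\end{corollary}

\begin{proof}
Let $E_i=\{(x,\beta):\beta\text{ certifies }x\}$. By Lemma \ref{l:cert}, $E$ is analytic and contained in $BU$. Since $M$ is analytic and none of its strategies is $M$-dominated, Theorem \ref{t:pearce} gives $M\subseteq J(E)$. Hence $M\subseteq J(E)=CB(E)\subseteq CB(BU)$.
\end{proof}

The bounds in Theorem \ref{t:max} are attained, even with two players and jointly usc payoffs.

\begin{example}
Let $\N^{<\N}$ be the discrete space of finite sequences of integers, and let $\N^{<\N}\cup\{\infty\}$ be its one-point compactification. Let $\mathrm{Tr}$ be the compact space of trees, that is, of subsets of $\N^{<\N}$ closed under initial segments. Both players have the strategy set
\[
\big(\mathrm{Tr}\times(\N^{<\N}\cup\{\infty\})\big)\sqcup\{*\},
\]
in which $O=\mathrm{Tr}\times\N^{<\N}$ is open. Call $(S,s')$ a \emph{child} of $(S,s)$ if $s'\in S$ and $s'$ extends $s$ by one entry. A player who uses $x$ against $t$ receives $u(x,t)$, defined as follows. We put $u(*,t)=1$ for $t\in O$ and $u(*,t)=2$ for $t\notin O$. For $x\ne*$, we put $u(x,t)=1$ if $t\notin O$ or $t$ is a child of $x$, and $u(x,t)=0$ otherwise. The child relation is closed relative to $\{(x,t):t\in O\}$, so $u$ is jointly usc.

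The strategy $*$ is a best reply to everything, and it always survives. A strategy $x\ne*$ ties with $*$ exactly against its children. So it survives a round if and only if one of its children is still available to the opponent. By induction, for $s\in S$, the strategy $(S,s)$ belongs to $H_i^\alpha$ if and only if $s$ lies on an infinite branch of $S$ or has rank at least $\alpha$ in $S$.

The ranks of well-founded trees are unbounded in $\omega_1$, so exactly $\omega_1$ rounds are needed. Moreover, $(S,\emptyset)\in M_i$ if and only if $S$ has an infinite branch. Hence $M_i$ is not Borel (Kechris, 1995, 27.1). In particular, the fast sequence of length $\omega$ used in the proof of Theorem 11 of Patriche (2013) need not end in a maximal reduction, and the maximal reduction need not be compact.
\end{example}

\section{Concluding remarks}

For games with compact metric strategy sets and bounded payoffs, neither Borel measurability nor upper semicontinuity in own strategies allows ZFC to decide whether mixtures of dominated strategies are dominated. Together, the two assumptions give a positive answer. They do so because an undominated mixed strategy then has a certificate, which almost all of its pure strategies inherit. The certificates also show that the surviving sets are analytic, although the definition of dominance alternates two quantifiers over uncountable spaces.

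Theorem \ref{t:borel} gives the exact set-theoretic strength of the mixture property for Borel games. For own-usc games without joint measurability, we have shown only that it follows from (E) and contradicts CH. We do not know whether it implies (E).

\end{document}
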